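\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\cH}{{\mathscr H}}
\newcommand{\cL}{{\mathscr L}}
\newcommand{\cS}{{\mathscr S}}
\newcommand{\cP}{{\mathscr P}}
\newcommand{\cQ}{{\mathscr Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Doubly autoparallel models of density matrices and\\
their statistical equivalence to state spaces of Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagaoka proved that a model on a finite set is statistically equivalent to a probability simplex exactly when it is an $\alpha$-family for two values of $\alpha$. We extend this theorem to models of strictly positive density operators on a finite-dimensional Hilbert space, keeping his convention that families are maximal. Such a model is equivalent, under positive trace-preserving maps, to the state space of a Jordan algebra if and only if it is an $\alpha$-family and a $\beta$-family for some $\alpha\neq\beta$ with $\alpha+\beta\neq2$. This is also equivalent to being a mixture family which is e-autoparallel for any one monotone metric other than the RLD metric. Neither restriction can be removed, and we determine all the models that occur in the excluded cases. The classical theorem is the case of diagonal matrices.
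\end{abstract}

\section{Two introductory examples}

Fix a strictly positive density matrix $\omega$, and let $M$ consist of the states $\tau\otimes\omega$, where $\tau$ runs over the strictly positive \emph{real} $2\times2$ density matrices. This model is a mixture family. It is an exponential family as well, because
\[
\log(\tau\otimes\omega)=\log\tau\otimes I+I\otimes\log\omega
\]
and, up to multiples of $I$, $\log\tau$ runs over all real symmetric matrices. On a finite sample space, these two properties force a model to be a copy of a simplex \cite{Nagaoka}. Here $M$ is a disk. The partial trace and the map $\tau\mapsto\tau\otimes\omega$ identify it with the state space of the real symmetric matrices, which are closed under $a\circ b=(ab+ba)/2$ but not under $ab$.

Next let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices, fix $0<b<1$, and consider the chord of the Bloch ball
\[
\rho_z=\tfrac12(I+b\sigma_x+z\sigma_z),\qquad r:=\sqrt{b^2+z^2}<1 .
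\]
It is a mixture family, that is, a $(-1)$-family. Since $\rho_z^{-1}$ is proportional to $I-b\sigma_x-z\sigma_z$, it is also a $3$-family. But the traceless part of $\log\rho_z$ is $r^{-1}\operatorname{artanh}(r)\,(b\sigma_x+z\sigma_z)$, which does not move on a line, so the chord is not an exponential family. In the classical case, two values of $\alpha$ always imply all the others.

We shall prove that the first example shows the general situation, and we shall find all exceptions of the second kind.

\section{Statement of the main results}

All Hilbert spaces are complex and finite-dimensional. Let $\cL=\cL(\cH)$ be the real space of Hermitian operators on $\cH$, with the inner product $\ip XY=\Tr XY$. For a linear subspace $V\subset\cL$ put
\[
V^+:=\{X\in V\mid X>0\},\qquad \cS(V):=\{\rho\in V^+\mid \Tr\rho=1\}.
\]
A \emph{model} is a nonempty smooth submanifold of $\cS(\cL)$. A \emph{Jordan algebra} on $\cH$ is a subspace $J\subset\cL$ which contains $I$ and is closed under $\circ$, and $\cS(J)$ is its (open) \emph{state space}. A Jordan algebra contains all real functions of its elements, in particular their spectral projections. It also contains $abc+cba$ for all $a,b,c\in J$. The open simplex $\cP_d$ is the state space of the real diagonal matrices of size $d+1$.

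For models $M$ and $N$, possibly on different Hilbert spaces, we write $M\simeq N$ if there are positive trace-preserving linear maps $\Gamma$ and $\Delta$ which restrict to mutually inverse bijections $M\to N$ and $N\to M$. If both maps can be chosen completely positive, we write $M\simeq_{\rm c}N$.

The notions of $\alpha$-family, monotone metric and e-autoparallelity are recalled in Section~\ref{sec:def}. As in \cite{Nagaoka}, $\alpha$-families are always taken to be maximal.

\begin{theorem}\label{thm:main}
The following conditions on a model $M\subset\cS(\cL(\cH))$ are equivalent.
\begin{itemize}
\item[(i)] $M\simeq\cS(J)$ for a Jordan algebra $J$ on some Hilbert space.
\item[(ii)] $M$ is both an exponential family and a mixture family.
\item[(iii)] $M$ is an $\alpha$-family and a $\beta$-family for some $\alpha\neq\beta$ with $\alpha+\beta\neq2$.
\item[(iv)] $M$ is an $\alpha$-family for every $\alpha\in\bR$.
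\item[(v)] $M$ is a mixture family and is e-autoparallel for some monotone metric other than the RLD metric.
\item[(vi)] $M$ is a mixture family and is e-autoparallel for every monotone metric.
\end{itemize}
They hold if and only if
\begin{equation}\label{form}
M=\cS(\omega J),\quad\text{where $J$ is a Jordan algebra on $\cH$ and $\omega>0$ commutes with all elements of $J$.}
\end{equation}
\end{theorem}

The second theorem settles the cases left out of (iii) and (v). We write $\tilde M:=\{\lambda\rho\mid\lambda>0,\ \rho\in M\}$ for the denormalization of $M$.

\begin{theorem}\label{thm:exc}
Let $M\subset\cS(\cL(\cH))$ be a model.
\begin{itemize}
\item[(a)] Let $\alpha\neq\beta$, $\alpha+\beta=2$ and $s=(1-\alpha)/2$. Then $M$ is an $\alpha$-family and a $\beta$-family if and only if $\{\rho^s\mid\rho\in\tilde M\}=TJ^+T$ for a Jordan algebra $J$ on $\cH$ and some $T>0$.
\item[(b)] $M$ is a mixture family and is e-autoparallel for the RLD metric if and only if $\tilde M=TJ^+T$ for a Jordan algebra $J$ on $\cH$ and some $T>0$ which commutes with $[a,b]$ for all $a,b\in J$.
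\end{itemize}
If $\dim\cH\geq2$, then the class in (b), and the class in (a) for each such pair $(\alpha,\beta)$, contain models which violate (i).
\end{theorem}

For commuting states the exceptions disappear. The following corollary, applied to diagonal matrices, is Theorem~1 of \cite{Nagaoka}.

\begin{corollary}\label{cor:cl}
If the elements of $M$ commute, the restrictions in (iii) and (v) may be dropped, and (i)--(vi) are equivalent to $M\simeq_{\rm c}\cP_d$ with $d=\dim M$.
\end{corollary}

Equivalence to the state space of an associative algebra by quantum channels is detected by adding one qubit.

\begin{corollary}\label{cor:cp}
A model $M$ satisfies $M\simeq_{\rm c}\cS(J)$ with $J$ the Hermitian part of a unital $*$-algebra of matrices if and only if $M$ is a mixture family $\cS(V)$ and $\cS(V\otimes\cL(\bC^2))$ is an exponential family.
\end{corollary}

\begin{remark}
The closest earlier results are Nagaoka's theorem and the classification of the doubly autoparallel submanifolds of the simplex by Ohara and Ishi \cite{OI}; see also \cite{MA} on convex exponential families. Both \cite{Nagaoka} and \cite{OI} obtain an algebra from the fact that the derivative of $\log$ at $p$ is multiplication by $1/p$. Both pass from two values of $\alpha$ to all values by taking affine combinations of connections. The first fact fails for operators, and the chord above shows that the second step fails too. We work instead at the boundary of the model, where the states lose rank. Quantum e-autoparallelity by itself was studied by Nagaoka and Fujiwara \cite{NF}, mainly for the SLD metric. The main new assertions here are (iii)~$\Rightarrow$~(i) and (v)~$\Rightarrow$~(i), which we have not found in the literature even in the special case (ii)~$\Rightarrow$~(i).
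\end{remark}

\begin{remark}
Two ingredients are essentially known, and we prove them only to keep the paper self-contained. One is the equivalence of (i) and \eqref{form}. It belongs to the theory of positive projections \cite{ES} and of sufficiency for positive maps \cite{LW,Yamagata}, the Jordan counterpart of the Koashi--Imoto decomposition \cite{KI}. The other is that a linear space of matrices whose inverses again form a linear space is congruent to a Jordan algebra \cite{Jensen,BES}. This fact gives Theorem~\ref{thm:exc}(a), and it is closely related to Ohara's double autoparallelity on symmetric cones \cite{Ohara}.
\end{remark}

\section{Some facts about condition {\rm (i)}}

For a projection $P$ we put $\cL_P:=P\cL P$. We often use that a subspace $V$ with $V^+\neq\emptyset$ is spanned by $V^+$. The first lemma is our tool for producing Jordan algebras. Building the algebra from support projections is close in spirit to the use of Neyman--Pearson tests in \cite{LW}.

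\begin{lemma}\label{lem:peirce}
Let $V\subset\cL$ be a subspace with $V^+\ne\emptyset$. Suppose that $PVP\subset V$ whenever $P$ is the projection onto the kernel of a positive semidefinite element of $V$. Then $V=\omega J$, with $\omega$ and $J$ as in \eqref{form}.
\end{lemma}

\begin{proof}
Fix $\rho\in V^+$. Let $\cQ$ be the set of support projections of the positive semidefinite elements of $V$, and let $J$ be its real linear span. Note that $I\in\cQ$. Let $Q\in\cQ$ and $P=I-Q$. The element $P\rho P\in V$ has support $P$ and kernel $Q$. Hence $P\in\cQ$, and both $PVP$ and $QVQ$ lie in $V$. It follows that conjugation by the unitary $Q-P$, which is the map $X\mapsto 2PXP+2QXQ-X$, preserves $V$.

Average $\rho$ with respect to the Haar measure of the compact group generated by all these unitaries. The result is an element $\omega\in V^+$ which commutes with every $Q\in\cQ$. Since $\omega Q=Q\omega Q\in V$, we have $\omega J\subset V$.

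Conversely, let $X\in V$ be nonzero and positive semidefinite, with support $Q$. Let $\lambda$ be the largest number such that $X-\lambda\omega Q\geq0$. This difference lies in $V$ and has smaller rank than $X$. Induction on the rank gives $X\in\omega J$, and so $V=\omega J$.

Finally, $QVQ\subset V$ now reads $QJQ\subset J$ for all $Q\in\cQ$. The identity $2\,Q\circ a=a+QaQ-PaP$ shows that $J$ is closed under $\circ$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $V$ be the range of a positive trace-preserving map $E:\cL\to\cL$ with $E^2=E$. If $V^+\neq\emptyset$, then $V=\omega J$, with $\omega$ and $J$ as in \eqref{form}.
\end{lemma}

\begin{proof}
Let $P$ be the kernel projection of some $\rho_0\in V$ with $\rho_0\geq0$, and let $\rho\in V^+$. The adjoint $E^*$ is positive and unital. From $0\le E^*P\le I$ and $\ip{\rho_0}{E^*P}=\ip{\rho_0}{P}=0$ we get $E^*P\leq P$. Since $\ip{\rho}{P-E^*P}=0$, in fact $E^*P=P$.

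If $0\leq X\leq P$, then $0\leq E^*X\leq P$. Also $EX\geq0$ and $\ip{I-P}{EX}=\ip{I-P}{X}=0$. Thus both $E^*$ and $E$ preserve $\cL_P$, so $E$ commutes with the orthogonal projection $X\mapsto PXP$. Hence $PVP\subset V$, and Lemma~\ref{lem:peirce} applies.
\end{proof}

\begin{proposition}\label{prop:i}
Condition (i) is equivalent to \eqref{form}. If \eqref{form} holds and $J$ is the Hermitian part of a $*$-algebra, then $M\simeq_{\rm c}\cS(J)$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto a Jordan algebra $J$. It is unital and trace-preserving because $I\in J$. It is also positive. Indeed, let $X\geq0$, and let $R\in J$ be the spectral projection for the negative eigenvalues of $\Pi X$. Then $\ip R{\Pi X}=\ip RX\geq0$, so $R=0$.

Assume (i), with maps $\Gamma$ and $\Delta$, and let $V$ be the span of $M$. Then $\Gamma|_V$ and $\Delta|_J$ are mutually inverse, so $\Delta\Pi\Gamma$ is idempotent with range $V$. Lemma~\ref{lem:proj} shows that $V$ has the required form. Every $\rho\in\cS(V)$ dominates a positive multiple of an element of $M$. Hence $\Gamma\rho\in\cS(J)$ and $\rho=\Delta\Gamma\rho\in M$. Thus $M=\cS(V)$.

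Assume \eqref{form}, and put $z=\Pi\omega>0$. For each projection $Q\in J$, conjugation by $2Q-I$ preserves $J$ and fixes $\omega$, so it fixes $z$. Therefore $z$ commutes with all of $J$, and $z^{-1}J=J$. For $a\in J$, the map $X\mapsto a\circ X$ is self-adjoint and preserves $J$. It therefore commutes with $\Pi$, which gives $\Pi(\omega a)=za$. Replacing $\omega$ by $\omega z^{-1}$, we may assume that $\Pi(\omega a)=a$ for all $a\in J$. Then
\[
\Gamma=\Pi,\qquad \Delta(X)=\omega^{1/2}\,\Pi(X)\,\omega^{1/2}
\]
are positive and trace-preserving, and they give $M\simeq\cS(J)$. If $J$ is the Hermitian part of a $*$-algebra, then $\Pi$ is the trace-preserving conditional expectation, and both maps are completely positive.
\end{proof}

\section{$\alpha$-families, monotone metrics and {\rm e}-autoparallelity}\label{sec:def}

Put $L^{(\alpha)}(\rho)=\rho^{(1-\alpha)/2}$ for $\alpha\neq1$, and $L^{(1)}(\rho)=\log\rho$. Following \cite{AN,Nagaoka}, we call $M$ an \emph{$\alpha$-family} if there is an affine subspace $Z\subset\cL$ with
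\begin{equation}\label{alpha}
L^{(\alpha)}(\tilde M)=\begin{cases}Z\cap\cL^+&(\alpha\neq1),\\ Z&(\alpha=1).\end{cases}
\end{equation}
For $\alpha\neq1$ the left side is a cone, so $Z$ is a linear subspace. The $(-1)$-families are the \emph{mixture families} $\cS(V)$. The $1$-families are the \emph{exponential families} $\rho_\theta=\exp[F_0+\sum_i\theta^iF_i-\psi(\theta)I]$, $\theta\in\bR^d$.

By Petz's theorem \cite{Petz}, the normalized symmetric \emph{monotone metrics} are given, at a point $\rho>0$ with spectral decomposition $\sum_i\lambda_iP_i$, by
\[
g_\rho(X,Y)=\ip X{K_\rho Y},\qquad K_\rho Y=\sum_{i,j}c(\lambda_i,\lambda_j)P_iYP_j .
\]
Here $c(x,y)=1/(yf(x/y))$, where $f$ is operator monotone, $f(1)=1$ and $f(x)=xf(1/x)$. Every such $c$ has the form
\begin{equation}\label{rep}
c(x,y)=\int_{[0,1]}\frac{1+t}{2}\Bigl(\frac1{x+ty}+\frac1{tx+y}\Bigr)\,d\mu(t)
\end{equation}
for a probability measure $\mu$; see \cite{Hansen}. We use these formulas for all $\rho\in\cL^+$ and $X,Y\in\cL$. Note that
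\begin{equation}\label{euler}
K_{\lambda\rho}=\lambda^{-1}K_\rho,\qquad K_\rho\rho=I,\qquad g_\rho(\rho,Y)=\Tr Y .
\end{equation}
The measure $\mu=\delta_1$ gives the SLD metric. The measure $\mu=\delta_0$ gives the (real) \emph{RLD metric}, for which $K_\rho Y=\rho^{-1}\circ Y$. For the Bogoliubov--Kubo--Mori metric, $K_\rho$ is the derivative of $\log$ at $\rho$.

Put $w:=\mu(\{0\})$, so that $w<1$ for all metrics except the RLD metric. We split $c$ as
\begin{equation}\label{split}
c(x,y)=\frac w2\Bigl(\frac1x+\frac1y\Bigr)+c'(x,y),\qquad
c'(x,y)\geq\frac{2(1-w)}{x+y},\qquad \lim_{x\downarrow0}x\,c'(x,y)=0 .
\end{equation}
The inequality follows from $1/u+1/v\geq4/(u+v)$, and the limit from dominated convergence. The limit is locally uniform in $y$, since $c'$ is nonincreasing in $y$.

The m-connection on $\cS(\cL)$ is the flat connection of the affine space $\{\Tr X=1\}$. The \emph{e-connection} $\nabla^{(\rm e)}$ of $g$ is its dual with respect to $g$. A model is \emph{e-autoparallel} if $\nabla^{(\rm e)}_XY$ is tangent to it for all of its vector fields $X,Y$. The following criterion is standard; compare \cite[Prop.~2.4]{NF}.

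\begin{lemma}\label{lem:auto}
A mixture family $\cS(V)$ is e-autoparallel if and only if the subspace $K_\rho V$ does not depend on $\rho\in V^+$.
\end{lemma}

\begin{proof}
Applying duality to constant traceless vector fields shows that $K_\rho(\nabla^{(\rm e)}_XY)$ equals the derivative $X(K_\rho Y)$ up to a multiple of $I$. By \eqref{euler}, $K_\rho V$ is spanned by $I$ and the operators $K_\rho Y$ with $Y$ tangent to $\cS(V)$. So e-autoparallelity means that the derivatives of these spanning fields stay in $K_\rho V$. As $\cS(V)$ is connected, this says that $K_\rho V$ is constant.
\end{proof}

\section{Proof of {\rm (i)} $\Rightarrow$ {\rm (iv)} and {\rm (i)} $\Rightarrow$ {\rm (vi)}}

By Proposition~\ref{prop:i} we may assume \eqref{form}, so that $\tilde M=\omega J^+$. For $a\in J^+$ and $s\neq0$ we have $(\omega a)^s=\omega^sa^s$ and $\log(\omega a)=\log\omega+\log a$. The map $a\mapsto a^s$ is a bijection of $J^+$, and $\log J^+=J$. Hence \eqref{alpha} holds with $Z=\omega^{(1-\alpha)/2}J$ for $\alpha\neq1$, and with $Z=\log\omega+J$ for $\alpha=1$. This is (iv).

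Now take any monotone metric, $a\in J^+$ and $b\in J$. The eigenspaces of $\omega$ reduce both $a$ and $b$, so \eqref{euler} gives $K_{\omega a}(\omega b)=K_ab$. This operator is a linear combination of the elements $P_ibP_j+P_jbP_i\in J$, where the $P_i$ are the spectral projections of $a$. Comparing dimensions, we obtain
\begin{equation}\label{KJ}
K_\rho(\omega J)=J\qquad\text{for all }\rho\in\tilde M,
\end{equation}
and (vi) follows from Lemma~\ref{lem:auto}.

The implications (iv) $\Rightarrow$ (ii) $\Rightarrow$ (iii) and (vi) $\Rightarrow$ (v) are trivial. The next two sections therefore complete the proof of Theorem~\ref{thm:main}.

\section{Proof of {\rm (iii)} $\Rightarrow$ {\rm (i)}}

Let $\rho_0\geq0$ be singular and nonzero, with kernel projection $P$ and support $Q=I-P$. We denote the blocks of $Y\in\cL$ by
\[
Y_0=PYP,\qquad Y_1=QYP,\qquad Y_2=QYQ,
\]
and regard them as operators between the ranges of $P$ and $Q$. Put $D=(\rho_0)_2>0$. The next lemma is standard perturbation theory and is proved in the appendix. The expansions of $\hat Y$ are needed only in Section~\ref{sec:metric}.

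\begin{lemma}\label{lem:pert}
Let $X\in\cL$ satisfy $A:=X_0>0$, and put $B=X_1$ and $C=B^*D^{-1}B$. There are a unitary $U_\ep$ and blocks $A_\ep,D_\ep>0$, all real analytic near $\ep=0$, such that
\[
U_\ep^*(\rho_0+\ep X)U_\ep=\ep A_\ep\oplus D_\ep,\qquad U_0=I,\qquad A_\ep=A-\ep C+O(\ep^2),\qquad D_\ep=D+O(\ep).
\]
For each $Y\in\cL$, the operator $\hat Y:=U_\ep^*YU_\ep$ satisfies $\hat Y_2=Y_2+O(\ep)$ and
\begin{align*}
\hat Y_0&=Y_0-\ep\,(Y_1^*D^{-1}B+B^*D^{-1}Y_1)+O(\ep^2),\\
\hat Y_1&=Y_1+\ep\,(D^{-1}BY_0-Y_2D^{-1}B)+O(\ep^2).
\end{align*}
\end{lemma}

Assume (iii), and put $s=(1-\alpha)/2$ and $t=(1-\beta)/2$. The hypothesis says that $t\neq\pm s$. If $s$ and $t$ are both nonzero, then $t/s$ and $s/t$ cannot both be integers. After exchanging $\alpha$ and $\beta$ if necessary, we therefore have $s\neq0$, and either $t=0$ or $r:=t/s\notin\mathbb Z$. Put $\varphi(x)=\log x$ in the first case and $\varphi(x)=x^r$ in the second.

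Write $L^{(\alpha)}(\tilde M)=V^+$. Since $M$ is a $\beta$-family, there is an affine subspace $Z$, linear in the second case, such that
\begin{equation}\label{iff}
\rho\in V\iff\varphi(\rho)\in Z\qquad\text{for all }\rho>0 .
\end{equation}

We verify the hypothesis of Lemma~\ref{lem:peirce} for $V$. The cases $P=0$ and $P=I$ are trivial, so let $\rho_0\in V$ be as above. Apply Lemma~\ref{lem:pert} to an arbitrary $X\in V^+$. For small $\ep>0$ we get
\[
Z\ni\varphi(\rho_0+\ep X)=\varphi(\ep)F(\ep)+G(\ep),
\]
where
\[
\begin{array}{lll}
F(\ep)=U_\ep(P\oplus0)U_\ep^*,&G(\ep)=U_\ep(\log A_\ep\oplus\log D_\ep)U_\ep^*&\text{if }\varphi(x)=\log x,\\[1mm]
F(\ep)=U_\ep(A_\ep^r\oplus0)U_\ep^*,&G(\ep)=U_\ep(0\oplus D_\ep^r)U_\ep^*&\text{if }\varphi(x)=x^r.
\end{array}
\]
Both $F$ and $G$ are analytic at $0$. Let $\ip Y{\cdot}=\eta$ be any affine equation satisfied on $Z$. Then
\[
\varphi(\ep)\ip Y{F(\ep)}=\eta-\ip Y{G(\ep)}\qquad\text{for small }\ep>0 .
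\]
Neither $\log\ep$ nor $\ep^r$ with $r\notin\mathbb Z$ is a quotient of two functions analytic at $0$. Hence both sides vanish identically. Thus $G(0)\in Z$, and $F(0)$ is a translation vector of $Z$.

Now $\varphi(\rho_0+PXP)$ equals $G(0)$ in the first case and $F(0)+G(0)$ in the second. In both cases it lies in $Z$. By \eqref{iff}, $\rho_0+PXP\in V$, and so $PXP\in V$. Since $V^+$ spans $V$, we conclude that $PVP\subset V$.

Lemma~\ref{lem:peirce} gives $V=\omega J$, and then
\[
\tilde M=\{(\omega a)^{1/s}\mid a\in J^+\}=\omega^{1/s}J^+ .
\]
This is of the form \eqref{form}, and (i) follows from Proposition~\ref{prop:i}.

\section{Proof of {\rm (v)} $\Rightarrow$ {\rm (i)}}\label{sec:metric}

Assume (v). Then $w<1$ and $M=\cS(V)$. By Lemma~\ref{lem:auto}, the subspace $W:=K_\rho V$ is the same for all $\rho\in V^+$, and it contains $I$. Its orthogonal complement $W^\perp$ with respect to $\ip\cdot\cdot$ is the $g_\rho$-orthogonal complement of $V$ for all these $\rho$ at once:
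\begin{equation}\label{orth}
g_\rho(W^\perp,V)=0\quad(\rho\in V^+),\qquad\cL=V\oplus W^\perp .
\end{equation}
Let $E$ be the projection onto $V$ along $W^\perp$. It preserves the trace because $I\in W$. We shall show that it is positive.

Call a singular positive semidefinite $\rho_0\in V$ a \emph{boundary point}. Call it \emph{regular} if $\dim PVP=1$ for its kernel projection $P$.

\begin{lemma}\label{lem:dense}
Every boundary point is a limit of regular boundary points.
\end{lemma}

\begin{proof}
Fix $\rho\in V^+$ and put $\ell(X)=\min_{v\neq0}v^*Xv/v^*\rho v$ for $X\in V$. This function is finite and concave, so it is continuous and is differentiable on a dense set. The operator $X-\ell(X)\rho$ is a boundary point, and the nonzero vectors in its kernel are the minimizers $v$.

Suppose that $\ell$ is differentiable at $X$. For each minimizer $v$, the linear function $X'\mapsto v^*X'v/v^*\rho v$ majorizes $\ell$ and agrees with it at $X$, so it equals $d\ell_X$. Hence $PX'P=d\ell_X(X')\,P\rho P$ for all $X'\in V$, and $X-\ell(X)\rho$ is regular. It remains to let such $X$ tend to a given boundary point, where $\ell$ vanishes.
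\end{proof}

\begin{lemma}\label{lem:key}
The kernel projection $P$ of a regular boundary point $\rho_0$ belongs to $W$.
\end{lemma}

\begin{proof}
Since $I\in W$, we may assume $\rho_0\neq0$. By regularity, the blocks $X_0$ of the elements $X\in V$ are the multiples of a single block $A>0$. Among the $X\in V$ with $X_0=A$, choose one which minimizes the nonnegative quadratic form $\Tr X_1A^{-1}X_1^*$. Apply Lemma~\ref{lem:pert} to this $X$, and put
\[
\gamma=\Tr C,\qquad R=BA^{-1}B^*,\qquad N=D^{-1}\circ R .
\]
For small $\ep>0$ we have $\rho_0+\ep X\in V^+$. Let $g^\ep$ be the metric at this point. By unitary invariance, \eqref{euler} and \eqref{split},
\begin{equation}\label{five}
\begin{split}
g^\ep(Y,Y')={}&\frac1\ep\,g_{A_\ep}(\hat Y_0,\hat Y'_0)
+\frac w\ep\re\Tr\hat Y_1^*\hat Y'_1A_\ep^{-1}
+w\re\Tr\hat Y_1^*D_\ep^{-1}\hat Y'_1\\
&+h_\ep(\hat Y_1,\hat Y'_1)+g_{D_\ep}(\hat Y_2,\hat Y'_2).
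\end{split}
\end{equation}
Here $h_\ep(F,F')=2\re\sum_{i,j}c'(\ep a_i,d_j)\overline{F_{ji}}F'_{ji}$, where $a_i$ and $d_j$ are the eigenvalues of $A_\ep$ and $D_\ep$, and the matrix entries refer to corresponding orthonormal eigenbases. By \eqref{split},
\begin{equation}\label{h}
\|h_\ep\|=o(1/\ep),\qquad h_\ep(B,B)\geq4(1-w)\gamma+o(1).
\end{equation}

\emph{Step 1: the leading order.} As $\ep\downarrow0$, the form $\ep g^\ep$ converges to
\[
q(Y,Y')=g_A(Y_0,Y_0')+w\re\Tr Y_1^*Y_1'A^{-1},
\]
and $q(W^\perp,V)=0$ by \eqref{orth}. If $w=0$ or $B=0$, then $q(Y,X)=\Tr Y_0=\ip PY$ for all $Y$. In that case $P$ is orthogonal to $W^\perp$, and we are done. From now on suppose that $w>0$ and $B\neq0$, so that $\gamma>0$. We shall derive a contradiction.

\emph{Step 2: a test vector.} The form $q$ is positive semidefinite with null space $\cL_Q$, and $q(EY,EY)=q(Y,EY)$ for all $Y$. Therefore
\begin{equation}\label{EQ}
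q(Y,V)=0\ \Longrightarrow\ EY\in\cL_Q .
\end{equation}
In particular, $E$ preserves $\cL_Q$. Put $\kappa=w\Tr R/\Tr A>0$, and take $Y\in\cL$ with
\begin{equation}\label{Y}
Y_0=-\kappa A,\qquad Y_1=B .
\end{equation}
Then $q(Y,X)=-\kappa\Tr A+w\Tr R=0$. For $X'\in V$ with $X_0'=0$, the minimality of $X$ gives $q(Y,X')=w\re\Tr B^*X_1'A^{-1}=0$. These $X'$ span $V$ together with $X$, so $q(Y,V)=0$. By \eqref{EQ}, replacing $Y$ with $Y-EY$ does not affect \eqref{Y}. We may thus assume that $Y\in W^\perp$.

\emph{Step 3: the next order.} We expand $g^\ep(Y,X)$, which is zero by \eqref{orth}. Up to errors $O(\ep^2)$, Lemma~\ref{lem:pert} gives
\begin{gather*}
\hat X_0=A_\ep-\ep C,\qquad \hat Y_0=-\kappa A_\ep-\ep(\kappa+2)C,\qquad A_\ep^{-1}=A^{-1}+\ep A^{-1}CA^{-1},\\
\hat X_1=B+\ep(D^{-1}BA-X_2D^{-1}B),\qquad \hat Y_1=B-\ep(\kappa D^{-1}BA+Y_2D^{-1}B).
\end{gather*}
Recall that $g_{A_\ep}(A_\ep,\cdot)=\Tr$, and note that $\Tr A_\ep=\Tr A-\ep\gamma+O(\ep^2)$. Up to $o(1)$, the five terms of \eqref{five} for the pair $(Y,X)$ are, in order,
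\begin{gather*}
-\frac{\kappa\Tr A}\ep+(\kappa-2)\gamma,\qquad
\frac{w\Tr R}\ep+w\bigl[(1-\kappa)\gamma-\ip{X_2+Y_2}N+\ip RN\bigr],\\
w\gamma,\qquad h_\ep(B,B),\qquad g_D(X_2,Y_2).
\end{gather*}
For the fourth term we used the first part of \eqref{h}. The terms of order $1/\ep$ cancel by the choice of $\kappa$. Letting $\ep\downarrow0$ and using the second part of \eqref{h}, we find
\[
0\geq(1-w)(\kappa+2)\gamma+w\ip RN+g_D(X_2,Y_2)-w\ip{X_2+Y_2}N .
\]
Put $H=wK_D^{-1}N\in\cL_Q$. The last two terms together equal $g_D(X_2-H,Y_2-H)-g_D(H,H)$. In an eigenbasis of $D$ we have $N_{jk}=n_{jk}R_{jk}$, where $n_{jk}=(1/d_j+1/d_k)/2$ and the $d_j$ are now the eigenvalues of $D$. Since $c(d_j,d_k)\geq wn_{jk}$,
\[
g_D(H,H)=\sum_{j,k}\frac{w^2n_{jk}^2}{c(d_j,d_k)}\,|R_{jk}|^2\leq w\ip RN .
\]
Consequently
\begin{equation}\label{ineq}
0\geq(1-w)(\kappa+2)\gamma+g_D(X_2-H,Y_2-H).
\end{equation}

\emph{Step 4: the last term of \eqref{ineq} vanishes.} For $F\in\cL_Q$ we have $\hat F_0=O(\ep^2)$ and $\hat F_1=-\ep FD^{-1}B+O(\ep^2)$. Hence \eqref{five} and \eqref{h} give
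\begin{equation}\label{lim}
\lim_{\ep\downarrow0}g^\ep(F,Y')=g_D(F,Y_2')-w\re\Tr B^*D^{-1}FY_1'A^{-1}=
\begin{cases}g_D(F,Y'_2)&\text{if }Y_1'=0,\\ g_D(F,Y'_2-H)&\text{if }Y_1'=B.\end{cases}
\end{equation}
Take $F=X_2-H\in\cL_Q$ and $F'=F-EF$. By \eqref{EQ}, $EF\in V\cap\cL_Q$ and $F'\in W^\perp\cap\cL_Q$. Apply \eqref{orth} and \eqref{lim} to the pairs $(F',X)$ and $(F',EF)$. This gives $g_D(F',F)=0$ and $g_D(F',EF)=0$. Hence $F'=0$, that is, $F\in V$. Now the pair $(F,Y)$ gives $g_D(X_2-H,Y_2-H)=0$.

So \eqref{ineq} reduces to $0\geq(1-w)(\kappa+2)\gamma$. This is impossible, because $w<1$, $\kappa>0$ and $\gamma>0$.
\end{proof}

By the two lemmas and the compactness of the set of nonzero projections, for \emph{every} boundary point $\rho_0$ there is a nonzero projection $P\in W$ with $\ip P{\rho_0}=0$.

Suppose that $\tau>0$ and that $E\tau$ is not strictly positive. On the segment from a point of $V^+$ to $\tau$, there is then some $\tau'>0$ for which $\rho_0=E\tau'$ is a boundary point. With $P$ as above, $\tau'-\rho_0\in W^\perp$ gives
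\[
0<\ip P{\tau'}=\ip P{\rho_0}=0,
\]
a contradiction. Thus $E$ maps $\cL^+$ into itself, and it is positive by continuity. Lemma~\ref{lem:proj} yields \eqref{form}, and hence (i). The proof of Theorem~\ref{thm:main} is complete.

\section{The exceptional cases and the corollaries}

The following lemma is the known fact on inverses mentioned in Remark~2.

\begin{lemma}\label{lem:inv}
Suppose that the inverses of the elements of $V^+$ span a space of dimension at most $\dim V$. Then $J=\rho^{-1/2}V\rho^{-1/2}$ is a Jordan algebra for every $\rho\in V^+$.
\end{lemma}

\begin{proof}
Clearly $I\in J$. The inverses of the elements of $J^+$ span a space $J'$ of dimension at most $\dim J$. For $a\in J$, this space contains the Taylor coefficients of $(I+\ep a)^{-1}$, and so it contains $a$ and $a^2$. Hence $J'=J$, and $J$ is closed under squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exc}]
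(a) Here $L^{(\beta)}(\rho)=L^{(\alpha)}(\rho)^{-1}$. If $M$ is an $\alpha$-family and a $\beta$-family, then $L^{(\alpha)}(\tilde M)=V^+$ for a subspace $V$. The inverses of the elements of $V^+$ form an open subset of a subspace of the same dimension, so Lemma~\ref{lem:inv} applies. Conversely, the inverses of the elements of $(TJT)^+$ form the set $(T^{-1}JT^{-1})^+$.

(b) Let $V=TJT$, where $T>0$ and $J$ is a Jordan algebra. For $a\in J^+$ and $b\in J$, the RLD metric satisfies
\[
T\,K_{Ta^{-1}T}(TbT)\,T=\tfrac12(abT^2+T^2ba)=(a\circ b)\circ T^2+\tfrac14\bigl[[a,b],T^2\bigr].
\]
For $a=I$ these operators fill the space $J\circ T^2$. By Lemma~\ref{lem:auto} and linearity in $a$, the model $\cS(V)$ is e-autoparallel if and only if
\begin{equation}\label{rld}
\bigl[[a,b],T^2\bigr]\in J\circ T^2\qquad\text{for all }a,b\in J .
\end{equation}
This proves sufficiency.

For necessity, suppose that $\rho^{-1}\circ V=W$ for all $\rho\in V^+$. For a fixed $X\in V^+$, the injective map $Y\mapsto Y\circ X$ sends all these inverses $\rho^{-1}$ into $W$. So Lemma~\ref{lem:inv} applies. Choose $\rho\in\cS(V)$ with maximal determinant, and write $V=TJT$ with $T=\rho^{1/2}$. Stationarity gives $\Tr\rho^{-1}X=n\Tr X$ for $X\in V$, where $n=\dim\cH$. Equivalently, $\Tr b=n\Tr\rho b$ for $b\in J$.

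Let $k=[a,b]$ with $a,b\in J$. By \eqref{rld}, $[k,\rho]=u\circ\rho$ for some $u\in J$. Since $[u,k]=(uab+bau)-(uba+abu)\in J$, we have
\[
\Tr u^2\rho=\Tr u[k,\rho]=\Tr[u,k]\rho=n^{-1}\Tr[u,k]=0 .
\]
Hence $u=0$, and $k$ commutes with $\rho$ and with $T$.

For the last assertion, let $J$ be spanned by $I$ and a projection $Q\neq0,I$, and choose $T>0$ with $[Q,T^2]\neq0$. Since $J$ is commutative, (a) and (b) produce one-dimensional models from $T$ and $J$. The operators $TQT$ and $T^2$ do not commute, so these models contain noncommuting states. A one-dimensional model of the form \eqref{form}, however, has a two-dimensional and hence commutative Jordan algebra, so its states commute.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cl}]
Suppose that the elements of $M$ commute and that $M$ belongs to one of the classes in Theorem~\ref{thm:exc}. Then $T^2$ commutes with $TJT$, so $T$ commutes with $J$, and \eqref{form} holds. Thus the restrictions may be dropped.

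If \eqref{form} holds, then $J$ is commutative, so it is spanned by mutually orthogonal projections $Q_0,\dots,Q_d$ with sum $I$. Hence
\[
M=\Bigl\{\sum_i\lambda_iq_i\Bigm|\lambda\in\cP_d\Bigr\},\qquad q_i=\omega Q_i/\Tr\omega Q_i .
\]
Measuring $\{Q_i\}$ and preparing $q_i$ give $M\simeq_{\rm c}\cP_d$. For diagonal $M$ these operations are ordinary Markov maps. Conversely, $M\simeq_{\rm c}\cP_d$ implies (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cp}]
Put $\cL_2=\cL(\bC^2)$. Suppose that completely positive maps $\Gamma$ and $\Delta$ give $M\simeq_{\rm c}\cS(J)$, where $J$ is the Hermitian part of a $*$-algebra. Then $M=\cS(V)$ by Theorem~\ref{thm:main}. The maps $\Gamma\otimes\mathrm{id}$ and $\Delta\otimes\mathrm{id}$ are positive, and they are mutually inverse between $V\otimes\cL_2$ and the Jordan algebra $J\otimes\cL_2$. Each sends some strictly positive operator to a strictly positive one, and hence preserves strict positivity. So $\cS(V\otimes\cL_2)$ satisfies (i), and therefore (ii).

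Conversely, suppose that $\cS(V\otimes\cL_2)$ satisfies (ii). Then it has the form \eqref{form} with some Jordan algebra $J'$. Apply \eqref{KJ} for the SLD metric at the point $\rho\otimes I$, where $\rho\in V^+$. This gives $J'=(K_\rho V)\otimes\cL_2$. Thus $K_\rho V$ is constant, $M$ satisfies (v), and $M=\cS(\omega J)$ as in \eqref{form}. By \eqref{KJ} again, $J'=J\otimes\cL_2$. For $a,b\in J$ we have
\[
(a\otimes\sigma_x)\circ(b\otimes\sigma_y)=\tfrac i2[a,b]\otimes\sigma_z ,
\]
so $i[a,b]\in J$. Therefore $J+iJ$ is a $*$-algebra, and Proposition~\ref{prop:i} completes the proof.
\end{proof}

\section{Conclusion}

Nagaoka's characterization extends to finite-dimensional quantum models once simplexes are replaced by state spaces of Jordan algebras and Markov maps by positive trace-preserving maps. The resulting class of doubly autoparallel models is the same for every pair of distinct $\alpha$-representations with $\alpha+\beta\neq2$, and for every monotone metric except the RLD metric. In the excluded cases further models appear, and Theorem~\ref{thm:exc} lists them. Our proofs rely on the gap between the kernel and the rest of the spectrum of a singular state, and they do not cover infinite-dimensional systems.

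\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $P_\ep$ be the spectral projection of $\rho_0+\ep X$ for its eigenvalues near $0$. It is given by a Riesz integral and is therefore analytic near $\ep=0$ \cite[Ch.~II]{Kato}. Put
\[
S_\ep=P_\ep P+(I-P_\ep)Q,\qquad U_\ep=S_\ep(S_\ep^*S_\ep)^{-1/2}.
\]
Then $S_0=I$, $S_\ep P=P_\ep S_\ep$, and $S_\ep^*S_\ep$ commutes with $P$. So $U_\ep$ is an analytic unitary with $U_\ep P=P_\ep U_\ep$, and $U_\ep^*(\rho_0+\ep X)U_\ep$ is block diagonal. Its first block vanishes at $\ep=0$, so it has the form $\ep A_\ep$ with $A_\ep$ analytic.

The derivative $P'$ of $P_\ep$ at $0$ is off-diagonal, since $P_\ep^2=P_\ep$. Hence $\Theta=P'(P-Q)$ is off-diagonal and anti-Hermitian, and $U_\ep=I+\ep\Theta+O(\ep^2)$. The first-order term $X+[\rho_0,\Theta]$ must be block diagonal, which forces
\[
\Theta=\begin{bmatrix}0&B^*D^{-1}\\-D^{-1}B&0\end{bmatrix}.
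\]
The expansions of the blocks of $\hat Y$ now follow from $\hat Y=Y+\ep[Y,\Theta]+O(\ep^2)$. Finally,
\[
\ep A_\ep=(QU_\ep P)^*D\,(QU_\ep P)+\ep\hat X_0=\ep^2C+\ep(A-2\ep C)+O(\ep^3),
\]
so $A_\ep=A-\ep C+O(\ep^2)$. In particular, $A_\ep$ and $D_\ep$ are strictly positive near $\ep=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Nagaoka} H. Nagaoka, ``Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes,'' arXiv:1701.07736, 2017.
\bibitem{OI} A. Ohara and H. Ishi, ``Doubly autoparallel structure on the probability simplex,'' arXiv:1711.11456, 2017.
\bibitem{MA} F. Mat\'u\v{s} and N. Ay, ``On maximization of the information divergence from an exponential family,'' \emph{Proc.\ WUPES'03}, 199--204.
\bibitem{NF} H. Nagaoka and A. Fujiwara, ``Autoparallelity of quantum statistical manifolds in light of quantum estimation theory,'' arXiv:2307.03431, 2023.
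\bibitem{ES} E. G. Effros and E. St{\o}rmer, ``Positive projections and Jordan structure in operator algebras,'' \emph{Math.\ Scand.}, 45, 127--138, 1979.
\bibitem{LW} L. van Luijk and H. Wilming, ``Sufficiency and Petz recovery for positive maps,'' arXiv:2604.08380, 2026.
\bibitem{Yamagata} K. Yamagata, ``Quantum sufficiency for self-adjoint statistical models via likelihood-type operators on real $*$-subalgebras and real Jordan algebras,'' arXiv:2604.23292, 2026.
\bibitem{KI} M. Koashi and N. Imoto, ``Operations that do not disturb partially known quantum states,'' \emph{Phys.\ Rev.\ A}, 66, 022318, 2002.
\bibitem{Jensen} S. T. Jensen, ``Covariance hypotheses which are linear in both the covariance and the inverse covariance,'' \emph{Ann.\ Statist.}, 16, 302--322, 1988.
\bibitem{BES} A. Bik, H. Eisenmann and B. Sturmfels, ``Jordan algebras of symmetric matrices,'' arXiv:2010.00277, 2020.
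\bibitem{Ohara} A. Ohara, ``Geodesics for dual connections and means on symmetric cones,'' \emph{Integr.\ Equ.\ Oper.\ Theory}, 50, 537--548, 2004.
\bibitem{AN} S. Amari and H. Nagaoka, \emph{Methods of Information Geometry}, AMS \& OUP, 2000.
\bibitem{Petz} D. Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear Algebra Appl.}, 244, 81--96, 1996.
\bibitem{Hansen} F. Hansen, ``Metric adjusted skew information,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 105, 9909--9916, 2008.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\end{thebibliography}

\end{document}
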